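# ON THE STABILITY RADII OF A VECTOR LEXICOGRAPHIC QUADRATIC PROBLEM WITH PARTLY EXACT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a lexicographic problem with linear-quadratic criteria on a finite set. In each criterion a prescribed set of coefficients is perturbed, in an arbitrary norm, and the sizes of these perturbations are combined by an $l_p$ norm. Exact formulas for the stability and quasi-stability radii are obtained. For Boolean solutions and $p=\infty$, a greedy choice replaces the search over orders of the criteria. If moreover the norms are weighted Chebyshev norms and the solutions are listed, the stability radius is computable in polynomial time. It becomes NP-hard for ternary solutions or for $p<\infty$.

**MSC 2020.** 90C31, 90C29, 90C09.

This paper continues the study of the stability of lexicographic sets carried out for linear criteria in [2] and for quadratic criteria in [1]. Let $L$ be the lexicographic set of linear-quadratic criteria $f_1,\dots,f_m$ on $X\subseteq\{0,1\}^n$. Emelichev and Nikulin [1, Theorem 1] proved that, if all coefficients are perturbed in the Chebyshev norm, the stability radius equals

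$$\min_{x\in X\setminus L}\ \min_{1\le k\le m}\ \max_{y\in X\setminus\{x\}}\frac{f_k(x)-f_k(y)}{\|x\|_1^2+\|y\|_1^2+\|x-y\|_1-2\langle x,y\rangle^2}.\tag{1}$$

For Hölder norms, later papers give lower and upper bounds on the stability radius. They treat the extremum solutions [3] and the Pareto set [4] of a quadratic problem, and a family of optimality principles for linear problems that includes the lexicographic one [5]. A quasi-stability formula for such a family is found in [6]. In [7] the radii of the multicriteria maximum cut problem are shown to be intractable. Perturbation of only some coefficients is classical for scalar problems [8]. For the analysis of a single lexicographic optimum of a linear problem, see [9].

When all coefficients are perturbed, the leading criterion can break every tie, so the later criteria play no part in the appearance of a new optimum. This fails when some data are exact, for example structural zeros or a criterion that counts the chosen elements. Ties then persist, and a new optimum may require changes in several criteria, taken in a suitable order. To our knowledge, no formula for the stability radius of the lexicographic set was known in this situation.

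We find both radii for any finite $X$, any sets of uncertain coefficients, any norms on them, and any partial order of priority (Theorems 1 and 3). For Boolean problems with a separate bound on the perturbation of each criterion, we eliminate the orders from the formula (Theorem 2). Formula (1) is a special case. We then determine the absolute norms for which pairwise comparisons, as in (1), suffice (Theorem 4). Finally, we show that dropping either assumption behind the elimination of orders leads to NP-hardness, even when $X$ is given as a list (Theorem 5).

Note that two of our tools are known. Lemma 1 combines minimum-norm duality [10] with the sign perturbation of [1]. Lemma 3 is the greedy principle of Lawler [11] and of Boyd and Faigle [12], in the min-max form of Kempner and Levit [13]. Their short proofs are included.

## 1. BASE DEFINITIONS

Let $N_m=\{1,\dots,m\}$ and $\mathbf E^n=\{0,1\}^n$. Let $X\subset\mathbb R^n$ be a finite nonempty set of solutions. The problem is *Boolean* if $X\subseteq\mathbf E^n$. The criteria to be minimized are

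$$f_k(x)=\langle A_kx,x\rangle+\langle b_k,x\rangle,\qquad k\in N_m.$$

For each $k$, fix a set $J_k$ of positions in $(A_k,b_k)$, possibly empty. The coefficients in these positions are *uncertain*, and the others are *exact*. Let $\varphi_k(x)\in\mathbb R^{J_k}$ be the vector of the monomials $x_ix_j$ or $x_i$ that the uncertain coefficients multiply. A perturbation $u=(u_1,\dots,u_m)$, with $u_k\in\mathbb R^{J_k}$, produces the criteria

$$f_k^u(x)=f_k(x)+\langle u_k,\varphi_k(x)\rangle .$$

Each space $\mathbb R^{J_k}$ carries a norm $\nu_k$ with dual norm $\nu_k^*$. For a fixed $p\in[1,\infty]$ put

$$\|u\|=\|(\nu_1(u_1),\dots,\nu_m(u_m))\|_p .$$

Priorities are described by a partial order on $N_m$. Let $S$ be the set of permutations $s=(s_1,\dots,s_m)$ in which every index comes after all its predecessors. Without priorities, as in [1], $S$ contains all $m!$ permutations. Write

$$s[j]=\{s_1,\dots,s_j\},\qquad s[0]=\emptyset,\qquad \mathcal K=\{s[j]:\ s\in S,\ 0\le j<m\}.$$

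For $K\in\mathcal K$, let $M(K)$ be the set of indices $k\notin K$ all of whose predecessors lie in $K$. Without priorities, $\mathcal K$ consists of all proper subsets of $N_m$, and $M(K)=N_m\setminus K$.

A solution $x$ is *$s$-optimal under $u$* if, for every $y\in X$, the first nonzero number among $f^u_{s_j}(y)-f^u_{s_j}(x)$, $j\in N_m$, is positive whenever it exists. The *lexicographic set* $L(u)$ consists of the solutions that are $s$-optimal under $u$ for some $s\in S$. Put $L=L(0)$. The *stability radius* and the *quasi-stability radius* are

$$\rho_1=\inf\{\|u\|:\ L(u)\not\subseteq L\},\qquad \rho_2=\inf\{\|u\|:\ L\not\subseteq L(u)\}.$$

In the setting of [1] these are the radii defined there. The problem is *stable* if $\rho_1>0$.

We use the notation

$$q_k(x,y)=f_k(x)-f_k(y),\qquad d_k(x,y)=\nu_k^*(\varphi_k(y)-\varphi_k(x)),$$

$$X_K(x)=\{y\in X:\ f_k(y)=f_k(x)\ \text{and}\ \varphi_k(y)=\varphi_k(x)\ \text{for all } k\in K\}.$$

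Thus $X_K(x)$ consists of the solutions that tie with $x$ in the criteria of $K$ under every perturbation.

Put $a^+=\max\{a,0\}$, $0/0=0$, and $a/0=\infty$ for $a>0$. An infimum or minimum over the empty set is $\infty$, and so is the norm of a vector with an infinite component.

A norm is *absolute* if it is invariant under changes of sign of the coordinates. We call $\nu_k$ *box-like* if it is absolute and there is a vector $w\ge0$ with $\nu_k(w)\le1$ such that

$$d_k(x,y)=\sum_{i\in J_k}w_i\,|\varphi_{ki}(x)-\varphi_{ki}(y)|\qquad\text{for all }x,y\in\mathbf E^n.$$

Every weighted Chebyshev norm $\max_i|v_i|/w_i$, with $w>0$, is box-like.

Finally, the *vertex condition* means that $\varphi_k(x)$ is a vertex of $\operatorname{conv}\varphi_k(X)$ for all $x\in X$ and $k\in N_m$.

## 2. PROPERTIES AND LEMMAS

The first two properties follow directly from the definitions.

**PROPERTY 1.** *Put $Z_0=X$ and $Z_j=\{y\in Z_{j-1}: f^u_{s_j}(y)=f^u_{s_j}(x)\}$. Then $x$ is $s$-optimal under $u$ if and only if it minimizes $f^u_{s_j}$ on $Z_{j-1}$ for every $j\in N_m$.*

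**PROPERTY 2.** *The permutations in $S$ are exactly those obtained by successively choosing $s_j\in M(s[j-1])$. If $s\in S$ and $K\in\mathcal K$, then the first term of $s$ outside $K$ belongs to $M(K)$.*

**PROPERTY 3.** *The vertex condition holds for every Boolean problem. It also holds for any finite $X$ if, in each criterion, every variable $x_i$ occurring in an uncertain term has uncertain coefficients at both $x_i$ and $x_i^2$.*

Indeed, in the first case $\varphi_k(X)$ consists of vertices of a cube. In the second case, the sum of $(y_i-x_i)^2$ over the variables in question is an affine function of $\varphi_k(y)$. It is nonnegative, and it vanishes exactly when $\varphi_k(y)=\varphi_k(x)$.

For $x\in Y\subseteq X$, the perturbations of criterion $k$ that make $x$ a minimizer on $Y$ form the polyhedron

$$P_k(x,Y)=\{v\in\mathbb R^{J_k}:\ \langle v,\varphi_k(y)-\varphi_k(x)\rangle\ge q_k(x,y)\ \text{ for all } y\in Y\}.$$

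Put

$$r_k(x,Y)=\sup_{\mu\in\mathbb R^Y_+}\frac{\big(\sum_{y\in Y}\mu_y\,q_k(x,y)\big)^+}{\nu_k^*\big(\sum_{y\in Y}\mu_y(\varphi_k(y)-\varphi_k(x))\big)}.\tag{2}$$

**LEMMA 1.** *We have $r_k(x,Y)=\min\{\nu_k(v): v\in P_k(x,Y)\}$. If the problem is Boolean and $\nu_k$ is box-like, then*

$$r_k(x,Y)=\max_{y\in Y}\frac{q_k(x,y)^+}{d_k(x,y)}.\tag{3}$$

*Proof.* Let $0\le\varepsilon<\infty$, and let $\mu$ range over the probability vectors on $Y$. The set $P_k(x,Y)$ contains a vector of norm at most $\varepsilon$ if and only if

$$\max_{\nu_k(v)\le\varepsilon}\ \min_\mu\ \sum_y\mu_y\big(\langle v,\varphi_k(y)-\varphi_k(x)\rangle-q_k(x,y)\big)\ge0 .$$

By the minimax theorem, this means that for every $\mu$

$$\varepsilon\,\nu_k^*\Big(\sum_y\mu_y(\varphi_k(y)-\varphi_k(x))\Big)\ge\sum_y\mu_y\,q_k(x,y).$$

This is equivalent to $r_k(x,Y)\le\varepsilon$, which proves the first statement.

Let $\alpha$ be the right side of (3). Taking unit vectors $\mu$ in (2) gives $r_k(x,Y)\ge\alpha$. If $\alpha<\infty$, put $v_i=\alpha w_i(1-2\varphi_{ki}(x))$. Then $\nu_k(v)\le\alpha$, and for $y\in Y$

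$$\langle v,\varphi_k(y)-\varphi_k(x)\rangle=\alpha\, d_k(x,y)\ge q_k(x,y).$$

Hence $r_k(x,Y)\le\alpha$. □

We next identify the ties that cannot be broken while $x$ remains a minimizer. Put $\Phi_k(y)=(f_k(y),\varphi_k(y))$. Let $F$ be the face of the polytope $\operatorname{conv}\Phi_k(Y)$ that contains $\Phi_k(x)$ in its relative interior, and let

$$T_k(x,Y)=\{y\in Y:\ \Phi_k(y)\in F\}.$$

This set contains $x$ and does not depend on the norm.

**LEMMA 2.** *Let $v\in P_k(x,Y)$ and $T=T_k(x,Y)$.*

*(a) The function $f_k+\langle v,\varphi_k\rangle$ is constant on $T$.*

*(b) There are vectors $v'$ arbitrarily close to $v$ such that the set of minimizers of $f_k+\langle v',\varphi_k\rangle$ on $Y$ is exactly $T$.*

*(c) Under the vertex condition, $T=Y\cap X_{\{k\}}(x)$.*

*Proof.* The linear functional $(1,v)$ attains its minimum over the polytope at $\Phi_k(x)$, a relative interior point of $F$. So it is constant on $F$, which gives (a).

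Choose a linear functional $(\alpha,c)$ whose set of minimizers over the polytope is $F$. For $\delta>0$, the functional $(1+\delta\alpha,\ v+\delta c)$ has the same set of minimizers. For small $\delta$ we have $1+\delta\alpha>0$, and $v'=(v+\delta c)/(1+\delta\alpha)$ gives (b).

Since $F=\operatorname{conv}\Phi_k(T)$, the point $\Phi_k(x)$ is a convex combination of all the points $\Phi_k(y)$, $y\in T$, with positive coefficients. If $\varphi_k(x)$ is a vertex, it follows that $\varphi_k(y)=\varphi_k(x)$ on $T$. Then (a) gives $f_k(y)=f_k(x)$ on $T$. Thus $T\subseteq Y\cap X_{\{k\}}(x)$, and the reverse inclusion holds by definition. □

**LEMMA 3** (see [11]–[13]). *Let numbers $g(k,K)\in[-\infty,\infty]$ be given for $K\in\mathcal K$ and $k\notin K$, with $g(k,K)\le g(k,K')$ whenever $K'\subseteq K$. Then*

$$\min_{s\in S}\ \max_{j\in N_m}g(s_j,s[j-1])=\max_{K\in\mathcal K}\ \min_{k\in M(K)}g(k,K).\tag{4}$$

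*The left minimum is attained by the greedy permutation, in which each $s_j$ minimizes $g(\cdot,s[j-1])$ on $M(s[j-1])$.*

*Proof.* Take $s\in S$ and $K\in\mathcal K$, and let $s_j$ be the first term of $s$ outside $K$. By Property 2 and the inclusion $s[j-1]\subseteq K$,

$$\min_{k\in M(K)}g(k,K)\le g(s_j,K)\le g(s_j,s[j-1]).$$

So the left side of (4) is at least the right side. For the greedy permutation, each $g(s_j,s[j-1])$ is one of the minima on the right. This gives the opposite inequality. □

## 3. THE STABILITY RADIUS

For $x\in X$ and $s\in S$, define the sets $Y_j=Y_j(x,s)$ by

$$Y_0=X,\qquad Y_j=T_{s_j}(x,Y_{j-1}),\quad j\in N_m .$$

**THEOREM 1.** *For any finite $X$, any sets $J_k$, any norms $\nu_k$, any priorities and any $p\in[1,\infty]$,*

$$\rho_1=\min_{x\in X\setminus L}\ \min_{s\in S}\ \Big\|\big(r_{s_j}(x,Y_{j-1}(x,s))\big)_{j\in N_m}\Big\|_p .\tag{5}$$

*Proof.* Write $\theta$ for the right side of (5). We begin with the inequality $\rho_1\ge\theta$.

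Let $x\notin L$ be $s$-optimal under $u$, where $s\in S$, and let $Z_j$ be the sets of Property 1. We show by induction that $Y_j\subseteq Z_j$. This holds for $j=0$. If $Y_{j-1}\subseteq Z_{j-1}$, then $x$ minimizes $f^u_{s_j}$ on $Y_{j-1}$, that is,

$$u_{s_j}\in P_{s_j}(x,Y_{j-1}).\tag{6}$$

By Lemma 2(a), all solutions in $Y_j$ tie with $x$ in $f^u_{s_j}$, so $Y_j\subseteq Z_j$. Thus (6) holds for every $j$. Lemma 1 gives $\nu_{s_j}(u_{s_j})\ge r_{s_j}(x,Y_{j-1})$, and therefore $\|u\|\ge\theta$.

For the opposite inequality we may assume $\theta<\infty$. Let $x$ and $s$ attain the minimum in (5), and let $\delta>0$. By Lemmas 1 and 2(b), for every $j$ there is a vector $u_{s_j}$ with

$$\nu_{s_j}(u_{s_j})\le r_{s_j}(x,Y_{j-1})+\delta$$

such that the set of minimizers of $f^u_{s_j}$ on $Y_{j-1}$ is $Y_j$. These choices do not interfere, because the sets $Y_j$ do not depend on $u$. Every $Y_j$ contains $x$, so $x\in L(u)$ by Property 1. Hence $\rho_1\le\theta+m\delta$ for every $\delta>0$.

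This proves Theorem 1. □

In general, $Y_j$ depends on the order of $s_1,\dots,s_j$. Under the vertex condition, only the set $s[j]$ matters in (5).

**THEOREM 2.** *Let the vertex condition hold. Then $Y_{j-1}(x,s)$ may be replaced in (5) by $X_{s[j-1]}(x)$. If also $p=\infty$, then*

$$\rho_1=\min_{x\in X\setminus L}\ \max_{K\in\mathcal K}\ \min_{k\in M(K)}\ r_k(x,X_K(x)).\tag{7}$$

*For each $x$, the maximum in (7) can be found from at most $m(m+1)/2$ of the numbers $r_k(x,X_K(x))$. In particular, for a Boolean problem with $p=\infty$ and box-like norms,*

$$\rho_1=\min_{x\in X\setminus L}\ \max_{K\in\mathcal K}\ \min_{k\in M(K)}\ \max_{y\in X_K(x)}\frac{q_k(x,y)^+}{d_k(x,y)}.\tag{8}$$

*Proof.* Fix $x$ and $s$. We have $Y_0=X_\emptyset(x)$. Suppose that $Y_{j-1}=X_{s[j-1]}(x)$ and $r_{s_j}(x,Y_{j-1})<\infty$. Then $P_{s_j}(x,Y_{j-1})$ is nonempty, and Lemma 2(c) gives $Y_j=X_{s[j]}(x)$. So the vectors

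$$\big(r_{s_j}(x,Y_{j-1})\big)_{j\in N_m}\qquad\text{and}\qquad\big(r_{s_j}(x,X_{s[j-1]}(x))\big)_{j\in N_m}$$

either coincide or both have an infinite component. In both cases their norms are equal.

As $K$ grows, the set $X_K(x)$ shrinks, so $g(k,K)=r_k(x,X_K(x))$ does not increase. Lemma 3 now gives (7). Step $j$ of the greedy choice uses at most $m-j+1$ values of $g$, which gives the stated count. Formula (8) follows from (7), Property 3 and (3).

This proves Theorem 2. □

To recover (1), take a Boolean problem with no priorities, all coefficients uncertain, Chebyshev norms and $p=\infty$. Then $X_K(x)=\{x\}$ for $K\ne\emptyset$, so only $K=\emptyset$ contributes to (8). The number $d_k(x,y)=\sum_{i,j}|x_ix_j-y_iy_j|+\|x-y\|_1$ is the denominator in (1). The positive part and the term $y=x$ may be omitted, because a solution outside $L$ is not the unique minimizer of any criterion.

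**COROLLARY 1.** *Under the vertex condition, the problem is stable if and only if*

$$\forall x\in X\setminus L\quad\exists K\in\mathcal K\quad\forall k\in M(K)\quad\exists y\in X_K(x)\quad\big(f_k(y)<f_k(x)\big).$$

*Proof.* By equivalence of norms we may take $p=\infty$. By Lemma 1, $r_k(x,Y)>0$ exactly when $x$ does not minimize $f_k$ on $Y$. It remains to apply (7). □

## 4. THE QUASI-STABILITY RADIUS

For $x\in X$, $K\in\mathcal K$ and $k\notin K$, put

$$t_k(x,K)=\min\Big\{\frac{q_k(y,x)^+}{d_k(x,y)}:\ y\in X_K(x)\setminus X_{\{k\}}(x)\Big\}.$$

**THEOREM 3.** *For any finite $X$, any sets $J_k$, any norms $\nu_k$, any priorities and any $p\in[1,\infty]$,*

$$\rho_2=\min_{x\in L}\ \min_{K\in\mathcal K}\ \big\|(t_k(x,K))_{k\in M(K)}\big\|_p .\tag{9}$$

*If $p=\infty$, then also*

$$\rho_2=\min_{x\in L}\ \max_{s\in S}\ \min_{j\in N_m}\ t_{s_j}(x,s[j-1]).\tag{10}$$

*Proof.* Write $\psi$ for the right side of (9). We begin with the inequality $\rho_2\ge\psi$.

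If $\nu_k(u_k)<t_k(x,K)$, then every $y\in X_K(x)\setminus X_{\{k\}}(x)$ satisfies

$$f_k^u(y)-f_k^u(x)\ge q_k(y,x)-\nu_k(u_k)\,d_k(x,y)>0 .$$

Consequently,

$$\nu_k(u_k)<t_k(x,K)\quad\Longrightarrow\quad\operatorname*{arg\,min}_{X_K(x)}f_k^u=X_{K\cup\{k\}}(x).\tag{11}$$

Let $x\in L\setminus L(u)$. Starting from $K=\emptyset$, add to $K$ an index $k\in M(K)$ with $\nu_k(u_k)<t_k(x,K)$ for as long as one exists. If this process reached $N_m$, then (11) and Properties 1 and 2 would give $x\in L(u)$. So it stops at a set $K\in\mathcal K$ with $\nu_k(u_k)\ge t_k(x,K)$ for all $k\in M(K)$. Hence $\|u\|\ge\psi$.

For the opposite inequality, let $\psi<\infty$ be attained at $x$ and $K$, and let $\delta>0$. For $k\in M(K)$, let $y^k$ attain $t_k=t_k(x,K)$. If $d_k(x,y^k)>0$, choose $u_k$ with

$$\nu_k(u_k)=t_k+\delta,\qquad\langle u_k,\varphi_k(y^k)-\varphi_k(x)\rangle=-(t_k+\delta)\,d_k(x,y^k).$$

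If $d_k(x,y^k)=0$, then $q_k(y^k,x)<0$, because $y^k\notin X_{\{k\}}(x)$ and $t_k<\infty$. In this case take $u_k=0$. In both cases $f^u_k(y^k)<f^u_k(x)$. Put $u_k=0$ for $k\notin M(K)$.

Take any $s\in S$, and let $k\in M(K)$ be its first term outside $K$. The solution $y^k$ ties with $x$ in all earlier criteria and is better in criterion $k$. Thus $x\notin L(u)$, and $\rho_2\le\psi+m\delta$. This proves (9).

Formula (10) follows from Lemma 3 applied to $g(k,K)=-t_k(x,K)$.

This proves Theorem 3. □

In the setting of [1], all terms of (9) with $K\neq\emptyset$ are infinite, and we obtain [1, Theorem 2]. Formulas (10) and (11) also show that a robust optimum needs only one order of the criteria.

**COROLLARY 2.** *Let $p=\infty$. For every $x\in L$ there is a single permutation $s\in S$ such that $x$ is $s$-optimal under all $u$ with $\|u\|<\rho_2$.*

**COROLLARY 3.** *Let $X$ be given as a list, let $p=\infty$, let the $\nu_k$ be weighted Chebyshev norms, and let all data be rational. Then $\rho_2$ is computable in polynomial time. Under the vertex condition, so is $\rho_1$.*

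*Proof.* To decide whether $x\in L$, apply Lemma 3 to

$$g(k,K)=\max\{q_k(x,y):\ y\in X,\ f_l(y)=f_l(x)\text{ for all }l\in K\}.$$

By Property 1, $x\in L$ exactly when the value (4) is zero. So the greedy choice finds $L$ in polynomial time. It also evaluates (7) and (10) from $O(m^2|X|)$ numbers $r_k$ and $t_k$. Each $t_k$ is a minimum of at most $|X|$ ratios. Each $r_k$ is the value of a linear program by Lemma 1, and in the Boolean case it is given by (3). □

The preprint [14] asserts that testing $x\in L$ is NP-complete. The argument just given shows that this test is polynomial.

## 5. THE ROLE OF THE ASSUMPTIONS

We first show that, among absolute norms, the class of norms in (8) cannot be enlarged.

**THEOREM 4.** *Fix $n$, a nonempty set $J$ of positions, and an absolute norm $\nu$ on $\mathbb R^J$. Consider all Boolean problems in $n$ variables with any number of criteria, no priorities, $p=\infty$, and $J_k=J$, $\nu_k=\nu$ for all $k$. Formula (8) holds for all these problems if and only if $\nu$ is box-like.*

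*Proof.* Sufficiency is part of Theorem 2.

Necessity. We omit the index $k$ in $\varphi_k$ and $d_k$. Fix $x\in\mathbf E^n$ and put $v_y=\varphi(y)-\varphi(x)$.

*Step 1.* Let $v_{y^1},\dots,v_{y^h}$ be linearly independent. We claim that

$$\sum_i\mu_i\,\nu^*(v_{y^i})\le\nu^*\Big(\sum_i\mu_iv_{y^i}\Big)\qquad\text{for all }\mu\ge0 .\tag{12}$$

Take $X=\{x,y^1,\dots,y^h\}$ and $m=h+1$. By independence, the differences $f(x)-f(y^i)$ of a criterion $f=\langle c,\varphi\rangle$ can be prescribed freely.

Choose $f_m$ of this form with $q_m(x,y^i)=d(x,y^i)$ for all $i$, and put $R=r_m(x,X)$. Then $R\ge1$. Also $R<\infty$, since a perturbation can cancel $f_m$. For $k\le h$ choose $f_k$ with $q_k(x,y^k)=R\,d(x,y^k)$ and $q_k(x,y^i)=0$ for $i\ne k$. Then $r_k(x,X)\ge R$.

Each $y^k$ is the unique minimizer of $f_k$, while $x$ minimizes no criterion. So $L=X\setminus\{x\}$. Moreover, $X_K(x)=\{x\}$ for $K\neq\emptyset$. Formula (7) gives $\rho_1=R$, and (8) gives $\rho_1=1$. Hence $R=1$, which by (2) implies (12).

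*Step 2.* Let $D=\{y\in\mathbf E^n: v_y\ne0\}$ and $v=\sum_{y\in D}v_y$. All the $v_y$ lie in one closed orthant. Therefore the polyhedron

$$\Big\{\mu\in\mathbb R_+^D:\ \sum_y\mu_yv_y=v\Big\}$$

is bounded, and it contains the all-ones vector. The function $\sum_y\mu_y\nu^*(v_y)$ attains its maximum at a vertex, where the vectors $v_y$ with $\mu_y>0$ are linearly independent. By (12), $\sum_y\nu^*(v_y)\le\nu^*(v)$.

Choose $c(x)$ with $\nu(c(x))\le1$ and $\langle c(x),v\rangle=\nu^*(v)$. Then none of the inequalities $\langle c(x),v_y\rangle\le\nu^*(v_y)$ can be strict. Thus

$$\langle c(x),\varphi(y)-\varphi(x)\rangle=d(x,y)\qquad\text{for all }y\in\mathbf E^n.\tag{13}$$

*Step 3.* It remains to remove the dependence on $x$. For $Q\subseteq N_n$ with $|Q|\in\{1,2\}$, write $y_Q=\prod_{l\in Q}y_l$. Let $W_Q(z)$ be the sum of $|c_i(z)|$ over the positions $i\in J$ whose monomial equals $y_Q$ on $\mathbf E^n$. Since $\nu$ is absolute,

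$$\sum_QW_Q(z)\,|x_Q-y_Q|\le d(x,y)\qquad\text{for all }x,y,z\in\mathbf E^n.\tag{14}$$

By (13), equality holds for $z=x$.

Let $x_l=0$ and $z=x+e_l$, where $e_l$ is the $l$-th unit vector. Put $H_Q=W_Q(x)-W_Q(z)$ and $\Delta=\{Q: x_Q\ne z_Q\}$. By (14) and its equality case, for all $y\in\mathbf E^n$,

$$\sum_QH_Q|x_Q-y_Q|\ \ge\ 0\ \ge\ \sum_QH_Q|z_Q-y_Q|.\tag{15}$$

Taking $y=z$ on the left and $y=x$ on the right gives $\sum_{Q\in\Delta}H_Q=0$. Every $Q\in\Delta$ contains $l$ and has $x_Q=0$, $z_Q=1$. Put

$$\alpha(y)=\sum_{Q\notin\Delta}H_Q|x_Q-y_Q|,\qquad\beta(y)=\sum_{Q\in\Delta}H_Q\,y_Q .$$

Then (15) reads $\alpha+\beta\ge0\ge\alpha-\beta$, that is, $|\alpha|\le\beta$.

If $y_l=0$, then $\beta(y)=0$, and hence

$$0=\alpha(y)=\sum_{Q\not\ni l}H_Q\big(x_Q+(1-2x_Q)y_Q\big).$$

Distinct multilinear monomials are linearly independent on a cube, so $H_Q=0$ whenever $l\notin Q$. Thus each $W_Q$ depends only on the coordinates in $Q$.

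For $x=0$ we have $\Delta=\{\{l\}\}$. Then $H_{\{l\}}=0$, so $\beta\equiv0$ and $\alpha\equiv0$. Hence $W_Q(e_l)=W_Q(0)$ for all $Q$ and $l$. In particular, each $W_{\{l\}}$ is constant.

For $x=e_j$ with $j\ne l$ we have $\Delta=\{\{l\},\{j,l\}\}$, so $H_{\{j,l\}}=-H_{\{l\}}=0$. Hence $W_{\{j,l\}}$ takes the same value at $0$, $e_j$, $e_l$ and $e_j+e_l$, and is constant too.

So (14) is an equality for $z=0$, and $\nu$ is box-like with $w_i=|c_i(0)|$.

This proves Theorem 4. □

For example, let $n\ge2$, let all coefficients be uncertain, and let $\nu$ be a Hölder norm with dual exponent $a\in(1,\infty]$. Then

$$d(e_1,e_2)=4^{1/a}<2\cdot2^{1/a}=d(0,e_1)+d(0,e_2),$$

whereas a box-like norm gives equality. So the Chebyshev norm is the only Hölder norm for which (1), with denominator $d(x,y)$, is always exact.

We now turn to the two assumptions of (7), the vertex condition and $p=\infty$.

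**THEOREM 5.** *Let $X$ be given as a list, and let there be no priorities. Let the criteria be linear with coefficients in $\{-1,0,1\}$, each with at most one uncertain coefficient, measured by its absolute value.*

*(a) For $X\subseteq\{-1,0,1\}^n$ and any $p$, it is NP-hard to distinguish $\rho_1=0$ from $\rho_1=\infty$.*

*(b) For $X\subseteq\mathbf E^n$ and any fixed $p<\infty$, it is NP-hard to approximate $\rho_1$ within any constant factor.*

*Proof.* In both constructions $0\in X$. The solution $0$ is $s$-optimal under $u$ exactly when no solution has a negative first nonzero criterion value in the order $s$.

(a) We reduce from satisfiability. A truth value is encoded by the relative position of two criteria, a device also used in [14]. Take a formula in conjunctive normal form with at least one clause. Introduce coordinates $\xi_\lambda,\eta_\lambda$ for both literals $\lambda$ of every variable, and one more coordinate $\zeta$. The set $X$ consists of $0$ and the following vectors, whose unlisted coordinates are zero:

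- for each literal $\lambda$, the vector $a^\lambda$ with $\xi_\lambda=-1$ and $\eta_\lambda=1$;
- for each clause $C$, the vector $y^C$ with $\zeta=1$ and $\xi_\lambda=1$ for $\lambda\in C$.

For each literal $\lambda$, with negation $\bar\lambda$, take the criterion $f_\lambda=\eta_{\bar\lambda}$ with an uncertain zero coefficient at $\xi_\lambda$. Thus $f^u_\lambda=\eta_{\bar\lambda}+u_\lambda\xi_\lambda$. Add the exact criteria $-\eta_\lambda$, one for each literal, and the exact criterion $-\zeta$.

Each $a^\lambda$ is the unique minimizer of $-\eta_\lambda$. The $y^C$ are the minimizers of $-\zeta$. They all have the same unperturbed criterion vector, and they dominate $0$. Hence $L=X\setminus\{0\}$.

Suppose that $0$ is $s$-optimal under $u$. At $a^\lambda$, the only criterion values that can be nonzero are $f^u_\lambda=-u_\lambda$, $f^u_{\bar\lambda}=1$ and $-\eta_\lambda=-1$. So $u_\lambda>0$ forces $f_{\bar\lambda}$ to precede $f_\lambda$, and $u_\lambda,u_{\bar\lambda}$ cannot both be positive. At $y^C$, the only values that can be nonzero are $u_\lambda$ for $\lambda\in C$, and $-\zeta=-1$. So every clause has a literal with $u_\lambda>0$, and the formula is satisfiable. Therefore $\rho_1=\infty$ for an unsatisfiable formula.

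Conversely, take a satisfying assignment and $\delta>0$. Put $u_\lambda=\delta$ for true literals and $u_\lambda=0$ for false ones. Place the criteria of false literals first, then those of true literals, then the exact criteria. The first nonzero value is $1$ at each $a^\lambda$ and $\delta$ at each $y^C$. So $0\in L(u)$ for every $\delta>0$, and $\rho_1=0$.

(b) Let $\mathcal C$ be a nonempty family of nonempty subsets of $N_h$, and let $\tau$ be the least size of a set meeting all of them. Finding $\tau$ is equivalent to the set cover problem, and approximating it within any constant factor is NP-hard (see [15]). Deleting supersets, we may assume that no member of $\mathcal C$ contains another.

Let $X$ consist of $0$ and distinct unit vectors $z^k$, $k\in N_h$, and $y^C$, $C\in\mathcal C$. Put $m=h+1$. For $k\le h$, let $f_k(z^k)=-1$, let $f_k(y^C)=1$ if $k\in C$, and let $f_k$ vanish at the other solutions. Only the coefficient of $f_k$ corresponding to $z^k$ is uncertain. The criterion $f_m$ is exact, with $f_m(z^k)=1$ and $f_m(y^C)=-1$.

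Each $z^k$ is the unique minimizer of $f_k$. Minimizing $f_m$, and then the $f_k$ with $k\in N_h\setminus C$, leaves only $y^C$. The solution $0$ minimizes no criterion. Hence $L=X\setminus\{0\}$.

Suppose that $0$ is $s$-optimal under $u$, and let $I$ be the set of indices preceding $m$ in $s$. Comparison with $y^C$ shows that $I$ meets $C$. Comparison with $z^k$ shows that $u_k\ge1$ for $k\in I$. Thus $\|u\|\ge\tau^{1/p}$.

Conversely, let $I$ meet all members of $\mathcal C$, with $|I|=\tau$. Put $u_k=1$ on $I$ and $u_k=0$ elsewhere. Order the criteria as $I$, then $m$, then the rest. At every nonzero solution the first nonzero value is $1$, so $0\in L(u)$. Hence $\rho_1=\tau^{1/p}$, and an approximation of $\rho_1$ within a factor $\gamma$ gives an approximation of $\tau$ within $\gamma^p$.

This proves Theorem 5. □

We close with two examples. Both have $m=2$, no priorities, Chebyshev norms and $p=\infty$.

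First, let $X=\mathbf E^2$, $f_1=x_1x_2$ and $f_2=x_1+x_2$, with only the three displayed coefficients uncertain. Then $L=\{0\}$. For $x=e_1$ or $x=e_2$, the sets $K=\emptyset,\{1\},\{2\}$ contribute $0,1,0$ to (8). For $x=(1,1)$ they contribute $1,0,0$. So $\rho_1=1$. The direct analogue of (1), which keeps only $K=\emptyset$, gives $0$ and wrongly declares the problem unstable.

Second, let $X=\{-1,0,1\}$, let $f_1=0$ with an uncertain linear coefficient, and let $f_2=-x^2$ be exact. Then $L=\{-1,1\}$, $T_1(0,X)=X$ and $r_2(0,X)=\infty$. Theorem 1 gives $\rho_1=\infty$, whereas the right side of (7) is $0$. So the vertex condition cannot be omitted from Theorem 2.
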